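\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Cp}{cap}
\DeclareMathOperator{\sgn}{sgn}

\title{Extension complexity of random polytopes on the sphere:\\ a threshold at dimension $\log n/\log\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be the convex hull of $n$ uniformly random points on the unit sphere in $\RR^d$. Kwan, Sauermann and Zhao proved that for fixed $d$ the extension complexity of $P$ is typically of order $\sqrt n$, and they asked what happens when $d$ grows with $n$.

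We show that for $2\le d\le\log n$, with high probability and up to polylogarithmic factors, the extension complexity of $P$ is $\sqrt n\cdot\exp(\Theta(d\,n^{-1/(d-1)}))$. Thus a bound of the form $\sqrt n(\log n)^{O(1)}$ holds up to dimension $\log n/\log\log n$, and fails once the dimension is larger than this by any constant factor. The exponent $1/2$ survives exactly when $d=o(\log n)$. The lower bound comes from a general spectral criterion which goes beyond counting parameters. This criterion also shows that for every fixed $0<\gamma<1$, the convex hull of $n=\lceil 2^{\gamma d}\rceil$ random points of $\{0,1\}^d$ typically has extension complexity at least $n^{1/2+c}$, where $c=c(\gamma)>0$.
\end{abstract}

\section{Introduction}

The cross-polytope in $\RR^d$ has $2^d$ facets, and yet it is a linear image of a simplex with just $2d$ facets. The \emph{extension complexity} $\xc(P)$ of a polytope $P$ measures the best saving of this kind: it is the least number of facets of a polytope that has $P$ as a linear image. As in this example, a polytope with $n$ vertices is always an image of a simplex with $n$ facets, so $\xc(P)\le n$.

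How much can be saved when $P$ has no special structure? The standard lower bounds come from counting. A polytope with $r$ facets is specified by about $r^2$ numbers, so $r$ must be at least about the square root of the number of parameters needed to specify $P$. Rothvo\ss~\cite{Rot13} used this principle for $0/1$ polytopes. Versions of it were developed by Fiorini, Rothvo\ss{} and Tiwary~\cite{FRT12} for polygons, by Litvak, Rudelson and Tomczak-Jaegermann~\cite{LRT14} for approximations of random polytopes, and by Padrol~\cite{Pad16} for generic polytopes (see \cite{BHKL26} for a recent application). For $n$ generic points in $\RR^d$ in convex position, counting gives a lower bound of order $\sqrt{dn}$.

Kwan, Sauermann and Zhao~\cite{KSZ22} showed that counting gives the right answer for random polytopes of fixed dimension: the convex hull of $n$ random points on the sphere typically has extension complexity $\Theta_d(\sqrt n)$. They also constructed polytopes of dimension $n^{o(1)}$ with at most $n$ vertices and extension complexity $n^{1-o(1)}$, and they asked about random polytopes whose dimension grows slowly with $n$.

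We determine how far their square-root law extends. Up to polylogarithmic factors, the loss is exponential in a single explicit parameter.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for any $d=d(n)$ with $2\le d<n$. Let $P$ be the convex hull of $n$ independent uniformly random points on the unit sphere in $\RR^d$, and let
\[\Delta=\min\{d\,n^{-1/(d-1)},\ \log n\}.\]
Then a.a.s.\footnote{That is, with probability tending to $1$ as $n\to\infty$.}
\[(\log n)^{-C}\,e^{c\Delta}\sqrt n\ \le\ \xc(P)\ \le\ (\log n)^{C}\,e^{C\Delta}\sqrt n.\]
\end{thm}

The parameter $\Delta$ is nondecreasing in $d$. Evaluating it gives the following picture.

\begin{cor}\label{cor:threshold}
Let $P$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $d\le\log n/\log\log n$, then a.a.s.\ $\xc(P)\le\sqrt n(\log n)^{O(1)}$.
\item[(b)] If $d=(\gamma+o(1))\log n/\log\log n$ for a fixed $\gamma>1$, then a.a.s.
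\[\xc(P)=\sqrt n\cdot\exp\big((\log n)^{1-1/\gamma+o(1)}\big).\]
\item[(c)] If $d=(\alpha+o(1))\log n$ for a fixed $0<\alpha\le1$, then a.a.s.\ $\xc(P)=n^{1/2+\Theta(\alpha e^{-1/\alpha})}$.
\item[(d)] The ratio $\log\xc(P)/\log n$ tends to $1/2$ in probability if and only if $d=o(\log n)$.
\end{enumerate}
\end{cor}

In the ranges (b) and (c), the best lower bound we know of in the literature is the counting bound of order $\sqrt{dn}$. It may be surprising that counting already fails in the range (b). There $P$ is within distance $o(1)$ of the unit ball, and the ball has extremely accurate approximations of polylogarithmic extension complexity~\cite{BN01}.

We derive the lower bound from a general criterion (Theorem~\ref{thm:criterion}). Roughly, it improves the counting bound by a factor $\lambda^{-1/2}$ when a suitable noise operator has few eigenvalues larger than $\lambda$. The criterion is not special to the uniform measure on the sphere. For instance, it shows that counting is off by an exponential factor for random $0/1$ polytopes of every rate strictly between $0$ and $1$.

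\begin{thm}\label{thm:cube}
For every fixed $0<\gamma<1$ there is $c>0$ such that the convex hull of $n=\lceil2^{\gamma d}\rceil$ independent uniformly random points of $\{0,1\}^d$ a.a.s.\ has extension complexity at least $n^{1/2+c}$.
\end{thm}

Several earlier ideas enter the proof of the criterion. Fawzi~\cite{Faw21} applied a noise operator to a nonnegative factorisation, in order to study approximations of the positive semidefinite cone. Viewing the index of a rank-one term as a random variable of small entropy is the starting point of \cite{BM13,BP16}. We remove correlations by conditioning on a limited amount of information, as in the ``pinning'' arguments of \cite{Mon08,RT12} and their Gaussian versions \cite{Eld20,EM22}, and we bound correlations by mutual information as in \cite{XR17}. The new step is a decoupling lemma (Lemma~\ref{lem:decoupling}), which combines such conditioning with spectral sparsification~\cite{BSS12} to save on the $r^2$ parameters of an extension.

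Our upper bound builds on the labelling and ``lampshade'' ideas of \cite{KSZ22}. The argument there loses a factor exponential in $d$, which is too much even for Corollary~\ref{cor:threshold}(a), so we need two further constructions.

Section~\ref{sec:prelim} collects the results we quote, and Section~\ref{sec:outline} outlines the proofs. The lower bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:decoupling}, and the upper bound in Sections~\ref{sec:basic} and~\ref{sec:upper}.

\section{Preliminaries and notation}\label{sec:prelim}

The \emph{nonnegative rank} of a matrix is the least number of nonnegative rank-one matrices that sum to it. If the facets of a polytope are given by inequalities $x\cdot y_f\le\beta_f$, then its \emph{slack matrix} has entries $M_{v,f}=\beta_f-v\cdot y_f$, where $v$ ranges over the vertices.

\begin{fact}[Yannakakis~\cite{Yan91}]\label{fact:yan}
The extension complexity of a polytope of positive dimension is the nonnegative rank of its slack matrix. Moreover, suppose $Q\ne\emptyset$ is a linear image of a polyhedron defined by $r$ inequalities and any number of equations. Then the matrix $(g(x))_{x,g}$, indexed by the points $x\in Q$ and the affine functions $g$ that are nonnegative on $Q$, has nonnegative rank at most $r+1$.
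\end{fact}

The second statement is Farkas' lemma, with the extra term accounting for the constant function.

Next, if the vertex coordinates of a full-dimensional polytope generate a field of transcendence degree $g$ over $\mathbb Q$, then its extension complexity is at least $\sqrt g$ (see \cite[Theorem~5.1]{KSZ22}). Hence the polytope in Theorem~\ref{thm:main} satisfies
\begin{equation}\label{eq:counting}
\xc(P)\ge\sqrt{(d-1)n}\qquad\text{with probability }1.
\end{equation}

We also need the following two theorems. The second is \cite[Theorem~3.1]{BSS12} with parameter $4$, applied after a change of basis on the range of $G$.

\begin{thm}[Ben-Tal and Nemirovski~\cite{BN01}]\label{thm:BN}
Let $B$ be the unit ball of $\RR^d$ and let $0<\zeta\le1$. There is a set $Q$ with $B\subseteq Q\subseteq(1+\zeta)B$ which is a linear image of a polyhedron defined by $O(d\log(2/\zeta))$ inequalities.
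\end{thm}

\begin{thm}[Batson, Spielman and Srivastava]\label{thm:BSS}
Let $G=\sum_iz_iz_i^{\top}$ be a finite sum with $z_i\in\RR^R$. There are weights $w_i\ge0$, at most $4R$ of them nonzero, such that $G\preceq\sum_iw_iz_iz_i^{\top}\preceq9G$.
\end{thm}

\subsection{Spherical caps}

Let $S$ be the unit sphere in $\RR^d$. We write $\Cp(y,\phi)$ for the set of points of $S$ at angle at most $\phi$ from $y$, and $\omega(\phi)$ for its uniform probability measure.

\begin{fact}\label{fact:caps}
Let $d\ge2$, $t\ge1$ and $0<\phi\le\pi/t$. Then
\[\omega(t\phi)\le t^{d-1}\omega(\phi)\qquad\text{and}\qquad(\phi/\pi)^{d-1}\le\omega(\phi)\le\phi^{d-1}.\]
Also, if $x\in S$ is fixed and $y\in S$ is uniform, then $\Pr(x\cdot y\ge\beta)\le e^{-d\beta^2/2}$ for all $\beta\ge0$.
\end{fact}

\begin{proof}
We have $\omega(\phi)=\int_0^\phi\sin^{d-2}\big/\int_0^\pi\sin^{d-2}$. The first inequality follows from $\sin(tx)\le t\sin x$, and taking $t=\pi/\phi$ gives the second. For the third, the numerator is at most $\phi^{d-1}/(d-1)$ and the denominator is at least $\int_0^{\pi/2}\sin^{d-2}\cos=1/(d-1)$. The last statement is \cite[Lemma~2.2]{Bal97}.
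\end{proof}

\subsection{Information}

We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Besides the chain rule and Pinsker's inequality, we use three standard facts.

\begin{fact}\label{fact:info}\leavevmode
\begin{enumerate}
\item[(i)] Let $V=(v_1,\dots,v_n)$ and $Z$ be random variables, and let $X=v_i$ for an independent uniform index $i$. For every probability measure $\sigma$,
\[I(X;Z)\le\E D(\law(X\mid Z)\,\|\,\sigma)\le\frac{D(\law(V)\,\|\,\sigma^n)+I(V;Z)}n.\]
\item[(ii)] If $\xi$ is a standard Gaussian vector independent of $V$, then $I(V;g(V)+\xi)\le\E|g(V)|^2/2$.
\item[(iii)] If $\E_\pi e^{s(F-\E_\pi F)}\le e^{s^2u^2}$ for all $s\in\RR$, where $u\ge0$, then $|\E_{\pi'}F-\E_\pi F|\le2u\sqrt{D(\pi'\|\pi)}$ for every probability measure $\pi'$.
\end{enumerate}
\end{fact}

Part (i) follows from convexity of relative entropy and its superadditivity with respect to a product measure. Part (ii) follows by comparing the conditional law of $g(V)+\xi$ with the law of $\xi$. Part (iii) is the transportation lemma (see \cite[Chapter~4]{BLM13}).

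\subsection{Notation}

Logarithms are natural, and we abbreviate
\[\ell=\log n,\qquad\theta=n^{-1/(d-1)}.\]
Implicit constants are absolute; in particular they never depend on $d$. In asymptotic statements we assume that $n$ is large. We use $x\cdot y$ and $|x|$ for Euclidean vectors. Given a probability measure $\sigma$, we write $\ip fg$ and $\|f\|$ for the inner product and norm of $L^2(\sigma)$, and $\|f\|_1$ for the norm of $L^1(\sigma)$. The $L^2$ norm with respect to another measure $\nu$ is written $\|f\|_\nu$.

\section{Proof outlines}\label{sec:outline}

This section is informal and is not used in the proofs. The typical distance between neighbouring vertices of $P$ is about $\theta$, which the reader should think of as small.

\subsection{The lower bound}

Put $\beta=\cos(\theta/2)$. For most $y\in S$ the inequality $x\cdot y\le\beta$ is valid for $P$. So an extension with $r$ facets gives a nonnegative factorisation $\beta-v\cdot y=\sum_ka_k(v)b_k(y)$ with about $r$ terms, valid for all vertices $v$ and most $y$.

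Imagine an observer who learns much less than $n$ bits about this factorisation, and then estimates $a_k$ and $b_k$ by their conditional means $\bar a_k$ and $\bar b_k$. To this observer a random vertex still looks uniform, so both estimates are nonnegative functions defined on essentially the whole sphere. If they still nearly satisfied the factorisation identity, we could average it over pairs $(x,y)$ at distance somewhat less than $\theta/2$. The left side would be negative and the right side nonnegative, a contradiction. The averaging is done by a heat operator $T$.

One way to preserve the identity is to reveal all linear relations among the $a_k$ and among the $b_k$. This takes about $r^2$ numbers and gives the counting bound. We save by using the spectrum of $T$. Apart from $N\ll\sqrt n$ exceptions, its eigenvalues are at most $\lambda=e^{-\Omega(d\theta)}$. The observer is told three things.
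\begin{itemize}
\item The components of the $b_k$ in the $N$ exceptional directions. This costs $rN$ numbers.
\item The approximate Gram matrices of the \emph{peaks} of the $a_k$ and of the $b_k$, meaning the parts that exceed their means by a factor of about $1/\lambda$. Few functions peak at any given point, so by sparsification this costs about $\lambda r^2$ numbers.
\item A sequence of noisy observations, each costing about $r$ bits. While the identity fails for the conditional means, each observation reveals about $1/(\lambda r)$ bits concerning the index of a suitably chosen random term. This index has entropy $O(\log r)$, so about $\lambda r$ observations suffice.
\end{itemize}
Up to lower-order factors, we conclude that $rN+\lambda r^2\ge n$.

\subsection{The upper bound}

As in \cite{KSZ22}, we cover the sphere by about $\sqrt n$ caps of radius $\eps\approx\sqrt\theta$, and label the vertices so that the vertices relevant to a cap rarely share a label. The size of the extension is roughly the number of caps plus the number of labels.

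A vertex is relevant to a cap if it is close to a facet assigned to that cap. The triangle inequality puts the relevant vertices within distance about $\eps+\theta$ of the centre, which costs a factor $(1+\theta/\eps)^d$. This is harmless when $\theta\le\eps/d$, and that is the range of our first construction.

In the second construction we write each facet normal as an average of many cap centres. The direction to a random centre is almost orthogonal to the direction to a nearby vertex, so the relevant distance becomes $\sqrt{\eps^2+O(\theta^2)}$. The cost is now $(1+O(\theta^2/\eps^2))^d=e^{O(d\theta)}$.

\section{Lower-bounding the extension complexity of random polytopes}\label{sec:lower}

Let $\sigma$ be a Borel probability measure on a closed set $\Omega\subseteq S$. A \emph{kernel} is a bounded symmetric measurable function $T$ on $\Omega\times\Omega$. It acts on functions by $Tf(x)=\int T(x,y)f(y)\,d\sigma(y)$. It is a \emph{Markov kernel} if $T\ge0$ and $T1=1$.

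\begin{thm}\label{thm:criterion}
There is an absolute constant $c_0>0$ such that the following holds. Let $n\ge3$, $d\ge2$, $N\ge1$, $\beta,\delta\in(0,1)$ and $0<\lambda\le c_0\delta/d$. Let $T$ be a Markov kernel, and suppose that
\begin{enumerate}
\item[(a)] $\sigma\{y:x\cdot y>\beta\}\le\delta/(16n)$ for every $x\in\Omega$;
\item[(b)] $\iint(x\cdot y)\,T(x,y)\,d\sigma(x)\,d\sigma(y)\ge\beta+\delta$;
\item[(c)] $T=L+H$, where $L$ is a kernel of rank at most $N$ with $|L(x,y)|\le N$ everywhere, and $H$ has operator norm at most $\lambda$ on $L^2(\sigma)$.
\end{enumerate}
Suppose also that the number
\[r^*=\frac{c_0\delta^2}{d\log n}\,\min\left\{\frac nN,\ \sqrt{\frac n\lambda}\right\}\]
is at least $d$. Then with probability at least $1-1/n$, the convex hull of $n$ independent samples from $\sigma$ has extension complexity greater than $r^*$.
\end{thm}

\subsection{The sphere and the cube}

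\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\sigma$ be uniform on $S$. For each $0<\rho<1$, the heat kernel at a suitable time is a Markov kernel $T$ which multiplies spherical harmonics of degree $i$ by $\rho^{i(i+d-2)/(d-1)}$. In particular, the integral in (b) equals $\rho$.

For a real number $j>0$, let $L$ be the part of $T$ acting on harmonics of degree at most $j$. Its rank is at most $2\binom{\lfloor j\rfloor+d-1}{d-1}$. Since $L$ is positive semidefinite and rotation-invariant, $|L(x,y)|\le L(x,x)=\operatorname{tr}L$, which is at most the rank. So (c) holds whenever
\[N\ge2\min\Big\{\Big(e+\frac{ej}{d-1}\Big)^{d-1},\ \Big(e+\frac{ed}j\Big)^j\Big\}\qquad\text{and}\qquad\lambda\ge\min\{\rho^j,\ \rho^{j^2/(d-1)}\}.\]

If $\Delta\le10^4\log\ell$ or $d\ge n^{1/500}$, the desired bound follows from \eqref{eq:counting}. We therefore assume that $d\theta>10^4\log\ell$ and $d<n^{1/500}$. In particular $d$ is large and $\theta\ge1/d$.

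Suppose first that $d\le256\ell$. Take $\beta=\cos(\theta/2)$, $\rho=1-\theta^2/16$ and $\delta=\theta^2/20$, so that (b) holds. By Fact~\ref{fact:caps} we have $\omega(\theta/2)\le2^{1-d}/n$, which gives (a) because $\delta\ge1/(20d^2)$. Note that $\delta/d=\Omega(\ell^{-3})$.
\begin{itemize}
\item If $\theta\le1/121$, let $j=(d-1)/(11\sqrt\theta)\ge d-1$. Since $2e/11<1/2$, we may take $N=2^{2-d}\sqrt n$ and $\lambda=e^{-d\theta/2000}\le\ell^{-5}$. Theorem~\ref{thm:criterion} gives $\xc(P)\ge\ell^{-O(1)}e^{d\theta/4000}\sqrt n$ a.a.s.
\item If $\theta>1/121$, let $j$ be a sufficiently small constant multiple of $\ell$. We may then take $N=2n^{1/4}$ and $\lambda=\rho^j=n^{-\Omega(1)}$. This gives $\xc(P)\ge n^{1/2+\Omega(1)}$ a.a.s., which suffices since $\Delta\le\ell$.
\end{itemize}

Now suppose that $x=d/\ell>256$. Take $\beta=\delta=2x^{-1/2}$ and $\rho=2\beta\le x^{-1/4}$. The set in (a) has measure at most $e^{-d\beta^2/2}=n^{-2}$. With $j=\ell/(12\log x)$ we have $e+ed/j\le x^3$, so we may take $N=2n^{1/4}$ and $\lambda=n^{-1/48}$. Since $\delta^2/(d\ell)=4/d^2\ge n^{-1/250}$, we again obtain $\xc(P)\ge n^{1/2+\Omega(1)}$ a.a.s.
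\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
After an affine map, $\sigma$ is uniform on $\Omega=\{\pm d^{-1/2}\}^d$. Let $h_2$ be the binary entropy function. Fix $\delta,\alpha\in(0,1/2)$ with $h_2(\delta)<1-\gamma$ and $h_2(\alpha)=\gamma/4$, and put $\beta=1-2\delta$ and $\rho=1-\delta$. The set in (a) has measure at most $2^{(h_2(\delta)-1)d}=o(1/n)$.

The Markov kernel $T(x,y)=\prod_i(1+\rho d\,x_iy_i)$ multiplies Fourier characters of degree $i$ by $\rho^i$, so it satisfies (b). Let $L$ be its part of degree at most $\alpha d$. Then (c) holds with $N=n^{1/4}$ and $\lambda=\rho^{\alpha d}$, and Theorem~\ref{thm:criterion} gives the result.
\end{proof}

\subsection{Two lemmas}

The first ingredient of Theorem~\ref{thm:criterion} says that sparse random vectors have few essentially different second-moment matrices.

\begin{lem}\label{lem:gram}
Let $R\le6n$ and $s\ge0$. Consider all pairs $(\pi,u)$, where $\pi$ is a probability measure and $u$ is a measurable map into $[0,2n]^R$ whose values have at most $s$ nonzero coordinates. These pairs can be divided into $\exp(O(Rs\log n))$ classes, in such a way that any two pairs $(\pi,u)$ and $(\pi',u')$ in the same class satisfy
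\begin{equation}\label{eq:comparable}
\|\alpha\cdot u'\|_{\pi'}^2\le13\big(\|\alpha\cdot u\|_\pi^2+|\alpha|^2\big)\qquad\text{for all }\alpha\in\RR^R.
\end{equation}
\end{lem}

\begin{proof}
The matrix $G=\int uu^{\top}d\pi$ lies in the convex hull of the compact set of matrices $zz^{\top}$, where $z\in[0,2n]^R$ has at most $s$ nonzero coordinates. By Theorem~\ref{thm:BSS} there is a nonnegative $4R\times R$ matrix $E_0$, with at most $s$ nonzero entries per row, such that $G\preceq E_0^{\top}E_0\preceq9G$. Looking at the diagonal, we see that the entries of $E_0$ are at most $6n$.

Round these entries down to multiples of $1/(2R)$, and classify $(\pi,u)$ by the resulting matrix $E$. There are at most $(48nR^3+1)^{4Rs}$ possibilities. Since $E-E_0$ has Frobenius norm at most $1$, two pairs with the same $E$ satisfy
\[\|\alpha\cdot u'\|_{\pi'}\le|E\alpha|+|\alpha|\le3\|\alpha\cdot u\|_\pi+2|\alpha|.\]
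The Cauchy--Schwarz inequality now gives \eqref{eq:comparable}.
\end{proof}

For the second ingredient, let $V=(v_1,\dots,v_n)$ be a random element of $\Omega^n$ with $D(\law(V)\|\sigma^n)\le I_0<\infty$. Let $\nu$ be its empirical measure, which gives mass $1/n$ to each entry. We consider functions $a\in L^2(\nu)$ and $b\in L^2(\sigma)$ which are uniformly bounded and depend measurably on $V$. The following are the observer's estimates of them.

\begin{defn}\label{def:bars}
Let $Z$ be a random variable with $I(V;Z)<\infty$, and let $X$ be a uniformly chosen entry of $V$. By Fact~\ref{fact:info}(i), the law of $X$ given $Z$ almost surely has a density $w$ with respect to $\sigma$. Put $\Gamma=\{x:w(x)\le2\}$, and define
\[\bar a(x)=\one_\Gamma(x)\,w(x)\,\E[a(X)\mid Z,X=x],\qquad\bar b(y)=\E[b(y)\mid Z].\]
\end{defn}

Both $\bar a$ and $\bar b$ are elements of $L^2(\sigma)$ determined by $Z$. Both operations are linear and preserve nonnegativity. For every function $\varphi\in L^2(\sigma)$ determined by $Z$ we have
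\begin{equation}\label{eq:bar}
\E\Big[\int_\Gamma a\varphi\,d\nu\ \Big|\ Z\Big]=\ip{\bar a}\varphi,
\end{equation}
and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|\bar a\|^2\le2\,\E[\|a\|_\nu^2\mid Z],\qquad\|\bar b\|^2\le\E[\|b\|^2\mid Z].
\end{equation}

\begin{lem}[Decoupling]\label{lem:decoupling}
Let $V$ be as above, and let $T=L+H$ be a sum of kernels, where $H$ has operator norm at most $\lambda$. Fix $\Lambda\ge1$, $\zeta\ge0$ and real numbers $\mu_1,\dots,\mu_R$ with $\sum_k|\mu_k|\le1$. For $1\le k\le R$, let $a_k=a_k^++a_k^-\in L^2(\nu)$ and $b_k=b_k^++b_k^-\in L^2(\sigma)$ be nonnegative functions depending on $V$. Suppose that every outcome of $V$ satisfies:
\begin{enumerate}
\item[(D1)] $\sum_k\mu_ka_k(v)b_k(y)=0$ for all entries $v$ of $V$ and all $y\in\Omega$;
\item[(D2)] $\sum_k|\mu_k|a_k\le1$ and $\sum_k|\mu_k|b_k\le1$ pointwise;
\item[(D3)] $\|a_k^-\|_\nu^2\le\Lambda$ and $\|b_k^-\|^2\le\Lambda$ for all $k$.
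\end{enumerate}
Suppose also that for any two outcomes of $V$:
\begin{enumerate}
\item[(D4)] the two pairs $(\nu,(a_k^+)_k)$ satisfy \eqref{eq:comparable}, and so do the two pairs $(\sigma,(b_k^+)_k)$;
\item[(D5)] for each $k$, the two functions $Lb_k$ differ by at most $\zeta$ at every point.
\end{enumerate}
Then for every integer $m\ge1$ with $I_0+mR\le n$, there is a random variable $Z$ with $I(V;Z)\le mR$ such that
\[\Big|\E\sum_k\mu_k\ip{\bar a_k}{T\bar b_k}\Big|\le\zeta+O\Big(\Lambda\lambda+\lambda\sqrt{\frac{\Lambda R\log(R+1)}m}\Big).\]
\end{lem}

The proof of Lemma~\ref{lem:decoupling} is given in Section~\ref{sec:decoupling}.

\subsection{Proof of the criterion}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $r=\lfloor r^*\rfloor$ and $R=r+4d+2\le6r$. If $c_0$ is small, then the assumption $r^*\ge d$ implies that $d$, $N$, $1/\delta$ and $r+1$ are all at most $n$. The definition of $r^*$ also gives
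\begin{equation}\label{eq:budget}
rN+d\lambda r^2/\delta^2\le2c_0\delta^2n/\log n.
\end{equation}
For a small absolute constant $c_1$, to be chosen before $c_0$, put
\[\eta=\frac\delta{16},\quad\zeta=\frac\delta{64d},\quad\Lambda=\frac{c_1\delta}{d\lambda}\ge1,\quad s=\frac R{\eta\Lambda},\quad m=\Big\lceil\frac{d\lambda R\log n}\delta\Big\rceil.\]
Let $V\sim\sigma^n$, and suppose for contradiction that with probability more than $1/n$ its convex hull has extension complexity at most $r$.

\medskip\noindent\emph{Step 1: normalising a factorisation.} Consider such an outcome of $V$. Let $Y$ be the set of $y\in\Omega$ with $v\cdot y\le\beta$ for all entries $v$. By (a) we have $\sigma(Y)\ge1-\eta$. By Fact~\ref{fact:yan} there are nonnegative functions\footnote{The conditions on a factorisation are semialgebraic, so these functions can be chosen semialgebraically, and hence measurably, in $V$ and $y$.} with
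\[\beta-v\cdot y=\sum_{k=1}^{r+1}A_k(v)B_k(y)\qquad\text{for all entries }v\text{ and all }y\in Y.\]
Each term is at most $2$, so after rescaling we may assume $A_k,B_k\le2$. Set $B_k=0$ outside $Y$.

Let $p_k$ and $q_k$ be the least positive multiples of $1/n$ which are at least $\int A_k\,d\nu$ and $\int B_k\,d\sigma$, respectively. Both are at most $2$. The functions $a_k=A_k/p_k$ and $b_k=B_k/q_k$ are at most $2n$ and have mean at most $1$. Integrating the factorisation over $y$ shows that
\[\sum_kp_kq_ka_k(v)=\sum_kq_kA_k(v)\le2+2(r+1)/n\le4.\]
Similarly $\sum_kp_kq_kb_k(y)\le4$. Also $\sum_kp_kq_k\le\sum_kq_k(\int A_k\,d\nu+1/n)\le6$.

By splitting each coordinate into its positive and negative parts, we can write $x\cdot y-\beta$ as a sum of $4d+1$ terms $\gamma_ka_k(x)b_k(y)$, for $r+1<k\le R$. Here $|\gamma_k|\le1$, and $a_k,b_k$ are fixed functions with values in $[0,1]$. Put $\mu_k=p_kq_k/(8d)$ for $k\le r+1$, and $\mu_k=\gamma_k/(8d)$ for $k>r+1$. Then $\sum_k|\mu_k|\le1$ and (D2) holds.

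Let $V_0$ be the set of entries of $V$ at which at most $s$ of the $a_k$ exceed $\Lambda$. Let $Y_0$ be the set of points of $Y$ at which at most $s$ of the $b_k$ exceed $\Lambda$. Two applications of Markov's inequality give
\[\nu(V_0)\ge1-\eta,\qquad\sigma(Y_0)\ge1-2\eta.\]
Replace every $a_k$ by $a_k\one_{V_0}$ and every $b_k$ by $b_k\one_{Y_0}$. Now (D1) holds. Finally, let $a_k^+=a_k\one_{\{a_k>\Lambda\}}$ and $a_k^-=a_k-a_k^+$, and split $b_k$ in the same way. Then (D3) holds, because all the functions have mean at most $1$.

\medskip\noindent\emph{Step 2: fixing the coarse data.} We classify the outcomes under consideration by the following data.
\begin{itemize}
\item The numbers $p_k$ and $q_k$. There are at most $(2n)^{2R}$ possibilities.
\item The classes of $(\nu,(a_k^+)_k)$ and $(\sigma,(b_k^+)_k)$ from Lemma~\ref{lem:gram}.
\item The functions $Lb_k$, up to error $\zeta$. They have supremum norm at most $N$ and lie in a fixed space of dimension at most $N$. By the usual volume argument, the ball of radius $N$ in this space can be partitioned into at most $(1+4N/\zeta)^N$ sets of diameter at most $\zeta$. We record the set containing each $Lb_k$.
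\end{itemize}
Some class has probability at least $e^{-I_0}$, where $I_0=O(R(N+s)\log n)$. From now on we condition $V$ on this class. Then $D(\law(V)\|\sigma^n)\le I_0$, the $\mu_k$ are fixed, and (D4) and (D5) hold.

With our parameters, the bound in Lemma~\ref{lem:decoupling} is at most $\delta/(64d)+O(\sqrt{c_1}\,\delta/d)$. Fix $c_1$ so that this is less than $\delta/(16d)$. By \eqref{eq:budget}, we can then choose $c_0\le c_1$ so small that
\begin{equation}\label{eq:small-info}
I_0+mR=O\big((rN+d\lambda r^2/\delta^2)\log n\big)\le\eta^2n/2.
\end{equation}
Lemma~\ref{lem:decoupling} provides $Z$ with $I(V;Z)\le mR$ and
\begin{equation}\label{eq:upper-sum}
\E\sum_k\mu_k\ip{\bar a_k}{T\bar b_k}<\frac\delta{16d}.
\end{equation}

\medskip\noindent\emph{Step 3: the contradiction.} The terms with $k\le r+1$ in \eqref{eq:upper-sum} are nonnegative. To evaluate the others, let $g=\bar a$ for $a=\one_{V_0}$, and let $g'=\bar b$ for $b=\one_{Y_0}$. Since $0\le g'\le1$, we have $|g(x)g'(y)-1|\le|g(x)-1|+|g'(y)-1|$. Using (b) and the fact that $T$ is Markov, we get
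\begin{align*}
8d\sum_{k>r+1}\mu_k\ip{\bar a_k}{T\bar b_k}&=\iint g(x)g'(y)(x\cdot y-\beta)\,T(x,y)\,d\sigma(x)\,d\sigma(y)\\
&\ge\delta-2\|g-1\|_1-2\|g'-1\|_1.
\end{align*}
Now $\|g'-1\|_1\le2\eta$ and $\|g-\one_\Gamma w\|_1\le\eta$. Moreover $|\one_\Gamma w-1|\le|w-1|$ pointwise. By Pinsker's inequality, Fact~\ref{fact:info}(i) and \eqref{eq:small-info}, we have $\E\|w-1\|_1\le\eta$. So the last display has expectation at least $\delta-8\eta=\delta/2$. This contradicts \eqref{eq:upper-sum}.
\end{proof}

\section{The decoupling argument}\label{sec:decoupling}

In this section we prove Lemma~\ref{lem:decoupling}. We first show that, for any $Z$, the sum in the lemma is controlled by two covariances. We then construct a $Z$ for which both are small.

\subsection{Reduction to two covariances}

Let $Z$ be any random variable with $I(V;Z)<\infty$. Let $\mathcal A\subseteq L^2(\sigma)$ be the span of all the $\bar a_k^+$ and $\bar a_k^-$, and let $\mathcal B$ be the span of all the $\bar b_k^+$ and $\bar b_k^-$. These spaces are determined by $Z$ and have dimension at most $2R$. Put $\kappa=12\sqrt\Lambda$.

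\begin{claim}\label{claim:maps}
There are linear maps $\Phi:L^2(\nu)\to\mathcal A$ and $\Psi:L^2(\sigma)\to\mathcal B$, determined by $(V,Z)$, such that all the functions
\[f_k=\Phi a_k-\bar a_k\in\mathcal A,\qquad h_k=\Psi b_k-\bar b_k\in\mathcal B\]
have norm at most $\kappa$.
\end{claim}

\begin{proof}
Apply \eqref{eq:jensen}, and use (D4) to compare every outcome of $V$ with the actual one. This gives
\[\Big\|\sum_k\alpha_k\bar a_k^+\Big\|^2\le26\Big(\Big\|\sum_k\alpha_ka_k^+\Big\|_\nu^2+|\alpha|^2\Big)\qquad\text{for all }\alpha\in\RR^R.\]
So the map $(\sum_k\alpha_ka_k^+,\alpha)\mapsto\sum_k\alpha_k\bar a_k^+$, defined on a subspace of $L^2(\nu)\oplus\RR^R$, has norm at most $\sqrt{26}$. Extend it by zero on the orthogonal complement, and let $\Phi a$ be the image of $(a,0)$.

Then $\bar a_k^+-\Phi a_k^+$ is the image of the unit vector $(0,e_k)$. By (D3) and \eqref{eq:jensen},
\[\|f_k\|\le\|\Phi a_k^+-\bar a_k^+\|+\|\Phi a_k^-\|+\|\bar a_k^-\|\le\sqrt{26}+\sqrt{26\Lambda}+\sqrt{2\Lambda}\le\kappa.\]
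The map $\Psi$ is constructed in the same way.
\end{proof}

The two covariances are
\[C_1(Z)=\E\sum_k\mu_k\Big(\int_\Gamma a_k\,Hh_k\,d\nu-\ip{\bar a_k}{Hh_k}\Big),\qquad C_2(Z)=\E\sum_k\mu_k\ip{b_k-\bar b_k}{Hf_k}.\]

\begin{claim}\label{claim:identity}
We have $\big|\E\sum_k\mu_k\ip{\bar a_k}{T\bar b_k}\big|\le\zeta+\kappa^2\lambda+|C_1(Z)|+|C_2(Z)|$.
\end{claim}

\begin{proof}
For each outcome of $(V,Z)$, the expression
\[\mathcal Q(a,b)=\int_\Gamma a\,(Lb+H\Psi b)\,d\nu+\ip{\Phi a}{H(b-\Psi b)}\]
is bilinear in $a\in L^2(\nu)$ and $b\in L^2(\sigma)$. Hence (D1) implies $\sum_k\mu_k\mathcal Q(a_k,b_k)=0$. Substituting $\Phi a_k=\bar a_k+f_k$ and $\Psi b_k=\bar b_k+h_k$, and using the symmetry of $H$, we find
\begin{align*}
\mathcal Q(a_k,b_k)={}&\int_\Gamma a_k\,T\bar b_k\,d\nu+\ip{\bar a_k}{H(b_k-\bar b_k)}\\
&+\int_\Gamma a_k\,L(b_k-\bar b_k)\,d\nu-\ip{f_k}{Hh_k}\\
&+\int_\Gamma a_k\,Hh_k\,d\nu-\ip{\bar a_k}{Hh_k}+\ip{b_k-\bar b_k}{Hf_k}.
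\end{align*}
Multiply by $\mu_k$, sum over $k$ and take expectations. By \eqref{eq:bar}, the first line has conditional expectation $\ip{\bar a_k}{T\bar b_k}$ given $Z$. By (D5) we have $|L(b_k-\bar b_k)|\le\zeta$, so (D2) and Claim~\ref{claim:maps} show that the second line contributes at most $\zeta+\kappa^2\lambda$ in absolute value. The third line contributes $C_1(Z)+C_2(Z)$.
\end{proof}

\subsection{Noisy observations}

We define $Z_0,Z_1,\dots,Z_m$ recursively, starting with a constant $Z_0$. Given $Z_t$, form $\mathcal A$, $\mathcal B$, $f_k$ and $h_k$ with $Z=Z_t$. Using fresh randomness, take independent standard Gaussian vectors $\xi_k\in\mathcal B$ and $\xi_k'\in\mathcal A$, and put
\[W=(h_k/\kappa+\xi_k)_{k\le R},\qquad W'=(f_k/\kappa+\xi'_k)_{k\le R},\qquad Z_{t+1}=(Z_t,W,W').\]
By Fact~\ref{fact:info}(ii), applied conditionally on $Z_t$, we have $I(V;Z_{t+1}\mid Z_t)\le R$. Therefore $I(V;Z_t)\le mR$ for all $t\le m$.

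To measure progress we introduce two pairs of random variables, generated from $V$ independently of all the Gaussian noise. Let $X$ be a uniformly chosen entry of $V$, and let $X'\sim\sigma$ be independent of $V$. By (D2), we can choose $K,K'\in\{0,1,\dots,R\}$ such that for $1\le k\le R$,
\[\Pr(K=k\mid V,X)=|\mu_k|a_k(X),\qquad\Pr(K'=k\mid V,X')=|\mu_k|b_k(X').\]
Write $\iota_t=I(X,K;Z_{t+1}\mid Z_t)$ and $\iota'_t=I(X',K';Z_{t+1}\mid Z_t)$.

\begin{claim}\label{claim:progress}
For $t<m$ we have $|C_1(Z_t)|\le4\kappa\lambda\sqrt{R\iota_t}$ and $|C_2(Z_t)|\le4\kappa\lambda\sqrt{R\iota'_t}$.
\end{claim}

\begin{proof}
Let $(\varphi_i)$ be an orthonormal basis of $\mathcal B$, and put $\chi(x)=(\sum_i(H\varphi_i)(x)^2)^{1/2}$. This function is determined by $Z_t$, and $\int\chi^2\,d\sigma\le2R\lambda^2$. Since $w\le2$ on $\Gamma$, it follows that
\begin{equation}\label{eq:leverage}
\E[\one_\Gamma(X)\chi(X)^2]\le4R\lambda^2.
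\end{equation}

Define $F(x,k,W)=\sgn(\mu_k)\one_\Gamma(x)(HW_k)(x)$ for $k\ge1$, and $F(x,0,W)=0$. Let $\widetilde W$ have the same law as $W$ given $Z_t$, and be conditionally independent of $(X,K)$. The Gaussian noise has mean zero, so the definition of $K$ and \eqref{eq:bar} give
\[\E F(X,K,W)-\E F(X,K,\widetilde W)=C_1(Z_t)/\kappa.\]

Fix $x$ and $k\ge1$, and condition on $Z_t$. Then $(HW_k)(x)$ is the sum of $(Hh_k)(x)/\kappa$, which lies in $[-\chi(x),\chi(x)]$, and an independent centred Gaussian of variance $\chi(x)^2$. By Hoeffding's lemma, $F(x,k,W)$ satisfies the hypothesis of Fact~\ref{fact:info}(iii) with $u=\one_\Gamma(x)\chi(x)$.

Apply that fact with $\pi=\law(W\mid Z_t)$ and $\pi'=\law(W\mid Z_t,X=x,K=k)$, and average over $(Z_t,X,K)$. The average of $D(\pi'\|\pi)$ is $I(X,K;W\mid Z_t)\le\iota_t$. By Cauchy--Schwarz and \eqref{eq:leverage},
\[|C_1(Z_t)|/\kappa\le2\sqrt{4R\lambda^2\iota_t}.\]

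The bound on $C_2(Z_t)$ is proved in the same way, using $\mathcal A,W',X',K'$ in place of $\mathcal B,W,X,K$. In this case $X'$ has law $\sigma$ given $Z_t$, so the factor $\one_\Gamma$ is omitted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decoupling}]
By Fact~\ref{fact:info}(i) we have $I(X;Z_m)\le(I_0+mR)/n\le1$, and clearly $I(X';Z_m)=0$. Each of $K$ and $K'$ takes at most $R+1$ values. So the chain rule gives
\[\sum_{t<m}(\iota_t+\iota'_t)=I(X,K;Z_m)+I(X',K';Z_m)\le1+2\log(R+1).\]
Choose $t<m$ with $\iota_t+\iota'_t=O(\log(R+1)/m)$. Claims~\ref{claim:identity} and~\ref{claim:progress} show that $Z=Z_t$ has the required properties.
\end{proof}

\section{Basic lemmas for the upper bound}\label{sec:basic}

We now return to uniform points on the sphere, and write $V$ for the vertex set of $P$. Fix a small absolute constant $\theta_0>0$. If $\theta>\theta_0$, then $\Delta=\Omega(\ell)$, and the upper bound in Theorem~\ref{thm:main} follows from $\xc(P)\le n$. So for the rest of the proof we assume $\theta\le\theta_0$. In particular $d\le\ell$, and $P$ has at most $n^d\le e^{\ell^2}$ facets.

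Define angles $\tau\le\eps$ by $\omega(\tau)=\ell^3/n$ and $\omega(\eps)=n^{-1/2}$. By Fact~\ref{fact:caps},
\begin{equation}\label{eq:angles}
\theta\le\tau\le\pi\theta\,\ell^{3/(d-1)},\qquad\sqrt\theta\le\eps\le\pi\sqrt\theta.
\end{equation}
We write every facet inequality as $x\cdot y\le\beta$ with $y\in S$, and refer to it as the facet $(y,\beta)$.

\begin{lem}\label{lem:random}
A.a.s.\ every facet $(y,\beta)$ of $P$ has $\cos\tau\le\beta\le1$. Moreover, for any prescribed angle $\phi\in[\tau,\pi/2]$, a.a.s.\ every cap of radius $\phi$ contains at most $6n\omega(\phi)$ vertices.
\end{lem}

\begin{proof}
A facet with $\beta<\cos\tau$ is spanned by $d$ of the points, and its hyperplane bounds an open cap of measure at least $\ell^3/n$ which misses all the others. The probability that this happens is at most $2n^d(1-\ell^3/n)^{n-d}=o(1)$.

For the second statement, take a maximal set of points of $S$ at pairwise angles at least $\phi/d$. It has at most $1/\omega(\phi/(2d))\le(2d)^dn\le e^{\ell^2}$ elements. Every cap of radius $\phi$ lies in a cap of radius $(1+1/d)\phi$ centred at one of them, and this larger cap has measure at most $e\,\omega(\phi)$. By a Chernoff bound, it contains more than $6n\omega(\phi)$ vertices with probability $e^{-\Omega(\ell^3)}$. A union bound finishes the proof.
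\end{proof}

We will use Lemma~\ref{lem:random} for three values of $\phi$. From now on, we fix an outcome of $P$ for which its conclusions hold. The next lemma converts a way of averaging facet normals into an extension.

\begin{lem}\label{lem:averaging}
Let $V$ be partitioned into $q$ nonempty classes, and let $\mathcal C\subseteq\RR^d$ be finite. Suppose that for every facet $(y,\beta)$ there is a random vector $\hat y$ taking finitely many values, each a positive multiple of an element of $\mathcal C$, such that
\[\E\hat y=y\qquad\text{and}\qquad\E\min_{u\in A}(\beta-u\cdot\hat y)\ge0\quad\text{for every class }A.\]
Then $\xc(P)\le|\mathcal C|+q$.
\end{lem}

\begin{proof}
Let $m_A(z)=\max_{u\in A}u\cdot z$. The hypothesis gives coefficients $\alpha_z\ge0$, depending on the facet, with $y=\sum_{z\in\mathcal C}\alpha_zz$ and $\sum_z\alpha_zm_A(z)\le\beta$ for all $A$. If $A(v)$ is the class containing $v$, then
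\[\beta-v\cdot y=\sum_{z\in\mathcal C}\big(m_{A(v)}(z)-v\cdot z\big)\alpha_z+\sum_A\one_A(v)\Big(\beta-\sum_{z\in\mathcal C}\alpha_zm_A(z)\Big).\]
This is a nonnegative factorisation of the slack matrix with $|\mathcal C|+q$ terms.
\end{proof}

\section{Upper-bounding the extension complexity of random polytopes}\label{sec:upper}

\subsection{Small facets}

Suppose first that $\tau\le\eps/d$. We show that $\xc(P)=O(\ell^8\sqrt n)$.

A set of $\lceil\ell^3\sqrt n\,\rceil$ random points of $S$ misses a given cap of radius $\eps$ with probability at most $e^{-\ell^3}$. So there is a set $\mathcal C\subseteq S$ of this size such that each facet $(y,\beta)$ can be assigned to some $z\in\mathcal C$ with $y\in\Cp(z,\eps)$. Let $U_z=V\cap\Cp(z,(1+2/d)\eps)$. By Lemma~\ref{lem:random} and Fact~\ref{fact:caps}, we have $|U_z|\le6e^2\sqrt n\le45\sqrt n$.

For all $y\in\Cp(z,\eps)$ and $\cos(\eps/d)\le\beta\le1$, the triangle inequality gives
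\begin{equation}\label{eq:near-far}
\beta-u\cdot y\le5\eps^2\quad(u\in U_z),\qquad\beta-v\cdot y\ge\cos\frac\eps d-\cos\frac{2\eps}d\ge\frac{\eps^2}{d^2}\quad(v\in V\setminus U_z).
\end{equation}

Take $J=\lceil\ell^5\rceil$ independent uniformly random labellings of $V$, each using $\lceil\ell^3\sqrt n\,\rceil$ labels. In a single labelling, a given vertex $v$ shares its label with a vertex of $U_z\setminus\{v\}$ with probability at most $45/\ell^3$. By a Chernoff bound and a union bound, we can fix the labellings so that for every $v$ and $z$ this happens in at most $90J/\ell^3$ of them.

A \emph{class} is the set of vertices with a given label in a given labelling. Counted with multiplicity, there are $O(\ell^8\sqrt n)$ classes. For $u\in U_z$, let $J_{u,z}\ge J/2$ be the number of classes $A$ with $A\cap U_z=\{u\}$. Let $M$ be the slack matrix of $P$. For a facet $f$ assigned to $z$ and a class $A$, define
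\[t_A(f)=\begin{cases}M_{u,f}/J_{u,z}&\text{if }A\cap U_z=\{u\},\\0&\text{if }|A\cap U_z|\ne1,\end{cases}\qquad M'_{v,f}=M_{v,f}-\sum_A\one_A(v)t_A(f).\]
The matrix $M-M'$ has nonnegative rank $O(\ell^8\sqrt n)$. It is therefore enough to show that, for each $z$, the columns of $M'$ assigned to $z$ form a nonnegative matrix of nonnegative rank $O(\ell^2)$.

In these columns, the rows indexed by $U_z$ vanish. For $v\notin U_z$, the entry at the facet $(y,\beta)$ is the value of a linear function
\[g_v(y,\beta)=\beta-v\cdot y-\sum_{u\in U_z}w_{v,u}(\beta-u\cdot y),\qquad\text{where }w_{v,u}\ge0\text{ and }\sum_uw_{v,u}\le180/\ell^3.\]
By \eqref{eq:near-far} and $d\le\ell$, we have $g_v\ge\eps^2/(2d^2)$ whenever $y\in\Cp(z,\eps)$ and $\cos(\eps/d)\le\beta\le1$. By linearity the same holds for $y$ in the solid cap $\{y:|y|\le1,\ y\cdot z\ge\cos\eps\}$.

Let $Q$ be given by Theorem~\ref{thm:BN} with $\zeta=n^{-3}$, and let $Q_z=\{y\in Q:y\cdot z\ge\cos\eps\}$. Every $y\in Q_z$ is within distance $\sqrt{(1+\zeta)^2-1}\le\sqrt{3\zeta}$ of the solid cap. To see this, shorten the component of $y$ orthogonal to $z$ if $y\cdot z\le1$, and compare $y$ with $z$ otherwise. The functions $g_v$ are $2$-Lipschitz in $y$, and $\eps^2\ge\theta\ge1/n$. Hence they are all nonnegative on $Q_z\times[\cos(\eps/d),1]$. This set contains all facets assigned to $z$, and is a linear image of a polyhedron with $O(d\ell)=O(\ell^2)$ inequalities. Fact~\ref{fact:yan} gives the required bound.

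\subsection{Large facets}

Now suppose that $\tau>\eps/d$. By \eqref{eq:angles} we have $\sqrt\theta\ge1/(\pi\ell^4)$, so $d-1\ge\ell/(9\log\ell)$. Substituting this back into \eqref{eq:angles} gives $\tau\le4\theta$, and then $\theta\ge1/(16d^2)\ge\ell^{-3}$. Put
\[h=16\theta^2+\frac{10^4\eps^2\log\ell}d,\qquad\eps'=\eps+\frac{6h}\eps,\qquad B=6n\omega(\eps').\]
Then $h\ge\tau^2\ge\ell^{-6}$, and $h\le\eps^2/100$ provided $\theta_0$ is small. Every cap of radius $\eps'$ contains at most $B$ vertices. By Fact~\ref{fact:caps} and $\eps^2\ge\theta$,
\begin{equation}\label{eq:B}
B\le6\sqrt n\,e^{6dh/\eps^2}\le\ell^{O(1)}e^{96d\theta}\sqrt n.
\end{equation}

Consider a facet $(y,\beta)$, and write $s_u=\beta-u\cdot y\ge0$ for the slack of a vertex $u$. For $z\in\Cp(y,\eps)$ define
\[\xi=\frac z{z\cdot y}-y,\qquad\psi_u=\beta-u\cdot(y+\xi)=s_u-u\cdot\xi.\]
Note that $\xi\perp y$, $|\xi|\le2\eps$ and $|\psi_u|\le3$. If $z$ is uniform in the cap, then $\E\xi=0$.

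\begin{claim}\label{claim:geometry}
Let $z$ be uniform in $\Cp(y,\eps)$.
\begin{enumerate}
\item[(i)] Each vertex $u$ satisfies $\Pr(|u\cdot\xi|>(s_u+h)/4)\le\ell^{-17}$.
\item[(ii)] For every outcome of $z$, at most $B$ vertices have $\psi_u<2h$.
\item[(iii)] Any two vertices of slack less than $3h$ are at angle at most $\eps$.
\end{enumerate}
\end{claim}

\begin{proof}
We have $1-\beta\le\tau^2/2\le h/2$, so $|u-y|^2=2(s_u+1-\beta)\le2s_u+h$. Thus two vertices as in (iii) are at angle at most $\pi\sqrt{7h}\le\eps$.

The same estimate shows that the component of $u$ orthogonal to $y$ has squared length at most $2(s_u+h)$. The direction of $\xi$ is uniform in $y^\perp$. So Fact~\ref{fact:caps} bounds the probability in (i) by
\[2\exp\Big(-\frac{(d-1)(s_u+h)}{256\eps^2}\Big)\le\ell^{-17}.\]

Finally, if $\psi_u<2h$ then $u\cdot z=(z\cdot y)(\beta-\psi_u)\ge\cos\eps-3h\ge\cos\eps'$. Hence $u\in\Cp(z,\eps')$, which proves (ii).
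\end{proof}

\noindent\emph{Choosing the classes.} We use $q=\lceil4\ell^{14}B\rceil$ labels. Go through the vertices in any order, and give each a uniformly random label among those not used by earlier vertices within angle $\eps$ of it. At most $B$ labels are excluded. So whatever the earlier choices, each label has probability at most $1/(2\ell^{14}B)$. The classes are the nonempty sets of equally labelled vertices.

For a given facet, let $p_u=\Pr_z(\psi_u<2h)$ if $s_u\ge3h$, and $p_u=0$ otherwise. By Claim~\ref{claim:geometry}(i) and (ii), we have $p_u\le\ell^{-17}$ and $\sum_up_u\le B$. The set of vertices receiving a given label is stochastically dominated by a random set containing each vertex independently with probability $1/(2\ell^{14}B)$. By a Chernoff bound, the sum of $p_u$ over this set exceeds $\ell^{-14}$ with probability at most $e^{-\ell^3/6}$. So we can fix the labelling in such a way that
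\begin{equation}\label{eq:collisions}
\sum_{u\in A}p_u\le\ell^{-14}\qquad\text{for every facet and every class }A.
\end{equation}

\medskip\noindent\emph{Discarding bad centres.} Fix a facet. For a class $A$, let $u_A$ be a vertex of least slack in $A$, let $s_A$ be its slack, and let $g_A=\min_{u\in A}\psi_u$. By Claim~\ref{claim:geometry}(iii), all other vertices of $A$ have slack at least $3h$. Call $z\in\Cp(y,\eps)$ \emph{good for $A$} if
\[|u_A\cdot\xi|\le(s_A+h)/4\qquad\text{and}\qquad\psi_u\ge2h\quad\text{for all }u\in A\setminus\{u_A\}.\]
By Claim~\ref{claim:geometry}(i) and \eqref{eq:collisions}, a uniform $z$ is good for $A$ with probability at least $1-2\ell^{-14}$. If $z$ is good for $A$, then the following hold.
\begin{enumerate}
\item[(G1)] If $s_A\le h$, then $\psi_{u_A}\le3h/2$. So $u_A$ attains the minimum in $g_A$, by a margin of at least $h/2$.
\item[(G2)] If $s_A>h$, then $g_A\ge h/2$.
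\end{enumerate}
Since $\E\psi_{u_A}=s_A$ and $|\psi_u|\le3$, it follows that $\E g_A\ge\min\{s_A,h/2\}-12\ell^{-14}$.

Call $A$ \emph{tight} if $s_A\le\ell^{-8}$. We have $\ell^{-8}\le\tau^2/(2d)\le\cos\tau-\cos((1+1/d)\tau)$, so for tight $A$ the vertex $u_A$ lies in $\Cp(y,(1+1/d)\tau)$. By Lemma~\ref{lem:random} there are only $O(\ell^3)$ tight classes.

Let $\mathcal G$ be the set of $z\in\Cp(y,\eps)$ which are good for all tight classes. It occupies a $1-O(\ell^{-11})$ fraction of the cap. Therefore, for $z$ uniform in $\mathcal G$,
\begin{equation}\label{eq:means}
\E g_A\ge\ell^{-8}-O(\ell^{-11})\ \text{ for all non-tight }A,\qquad|\E\xi_i|=O(\ell^{-11})\ \text{ for }1\le i\le d.
\end{equation}

\medskip\noindent\emph{Choosing the centres.} Let $\mathcal C_0$ consist of $\lceil\ell^{25}\sqrt n\,\rceil$ independent uniform points of $S$. For a given facet, with probability $1-e^{-\Omega(\ell^3)}$ at least $\ell^{25}/2$ of them fall in $\mathcal G$. Given their number, these points are independent and uniform in $\mathcal G$. By Hoeffding's inequality, each expectation in \eqref{eq:means} is then within $\ell^{-11}$ of the corresponding average over $\mathcal C_0\cap\mathcal G$, with probability $1-e^{-\Omega(\ell^3)}$. Taking a union bound over facets, classes and coordinates, we can fix $\mathcal C_0$ so that for every facet, \eqref{eq:means} holds with $z$ uniform in $\mathcal C_0\cap\mathcal G$. From now on $z$ has this distribution.

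It remains to remove the small bias $\E\xi$. Let $\mathcal D=\{\pm\ell^{-9}e_1,\dots,\pm\ell^{-9}e_d\}$ and $\mathcal C=\mathcal C_0+\mathcal D$. Since $\sum_i|\E\xi_i|=O(\ell^{-10})$, the vector $-(z\cdot y)\E\xi$ lies in the convex hull of $\mathcal D$. Given $z$, choose a random $z'\in\mathcal D$ with this vector as its mean, and put
\[\hat y=\frac{z+z'}{z\cdot y}.\]
Then $\E\hat y=y$, and $\beta-u\cdot\hat y$ is always within $2\ell^{-9}$ of $\psi_u$.

If $A$ is not tight, then \eqref{eq:means} gives $\E\min_{u\in A}(\beta-u\cdot\hat y)\ge\ell^{-8}-O(\ell^{-9})>0$. If $A$ is tight, then $z$ is always good for $A$. Since $h/2>4\ell^{-9}$, property (G1) shows that the minimum is always attained at $u_A$, so its expectation is exactly $s_A\ge0$.

Thus Lemma~\ref{lem:averaging} applies, and \eqref{eq:B} gives
\[\xc(P)\le2d|\mathcal C_0|+q\le\ell^{O(1)}e^{96d\theta}\sqrt n.\]
As $\Delta=d\theta$ in the present range, this completes the proof of Theorem~\ref{thm:main}.\qed

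\section{Concluding remarks}

The constants $c$ and $C$ in our proof of Theorem~\ref{thm:main} are far apart. It would be interesting to know whether $\log(\xc(P)/\sqrt n)/\Delta$ converges in probability in the range $\log\log n\ll\Delta\ll\log n$. Similarly, one can ask for the limit of $\log\xc(P)/\log n$ when $d=(\alpha+o(1))\log n$, assuming that it exists. Corollary~\ref{cor:threshold}(c) describes how this ratio approaches $1/2$ as $\alpha\to0$, but for large $\alpha$ our upper bound is trivial.

We have only treated points on the sphere and on the cube. Kwan, Sauermann and Zhao also studied random points inside the ball. We expect the same threshold in that model, with $n$ replaced by the typical number of vertices, but we have not proved this.

Finally, the constant in Theorem~\ref{thm:cube} tends to zero as $\gamma\to1$, and we do not obtain an improvement of Rothvo\ss's bound $2^{(1/2-o(1))d}$ for the largest extension complexity of a $0/1$ polytope in $\RR^d$. Can an argument of this kind improve that exponent?

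\end{document}
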